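# On Variance Estimation for Single-Index Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kulasekera and Lin (2006) studied two estimators of the error variance in a single-index model, one of MSE type and one of U-statistic type. Their main theorems say that each estimator is a weighted mean of the squared errors up to $o_p(n^{-1/2})$. We derive both theorems from one short lemma on the minimum of a family of quadratic forms. The argument treats random and fixed designs together, allows wider ranges of bandwidths, and needs only $v>4$ moments of the errors in every dimension. For fixed designs, discrepancy is measured on boxes of all orientations. An example shows that axis-parallel boxes are not enough.

## 1 Introduction

Consider the single-index model (SIM)

$$Y_i=m(X_i)+\epsilon_i,\qquad m(x)=g(\theta'x),\qquad i=1,\dots,n, \tag{1.1}$$

where $X_i\in\mathbb R^p$, and the unit vector $\theta$ and the function $g$ are unknown. A standard estimator of $\theta$ minimizes a kernel residual sum of squares (Ichimura 1993, Härdle, Hall and Ichimura 1993). The minimum value then estimates the error variance.

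Xia, Tong and Li (1999) proved the asymptotic normality of such a minimum taken over a shrinking neighborhood of $\theta$. Wang, Xue, Zhu and Chong (2010) treated a residual-based estimator that starts from a root-$n$ consistent estimate of the index. Kulasekera and Lin (2006), hereafter KL, treated the global minimum (their Theorem 2.3). They also treated the global minimum of a weighted sum of squared differences (their Theorem 2.6), which is related to the covariate-matched U-statistic of Müller, Schick and Wefelmeyer (2003).

KL's proofs are the only ones we know of these two theorems. They expand the criteria around $E(Y|\alpha'X)$ into ten and seven terms. They then bound the increments in $\alpha$ by high-order moment calculations, and improve the rate of the index estimator by iteration.

Our proof needs none of these steps. Given the design, each criterion is a nonnegative quadratic form in $Y$, whose matrix is a diagonal weight matrix plus a matrix with uniformly small entries. A single maximal inequality shows that directions with noiseless criterion above $n^{-1/4}$ cannot give the minimum. The same inequality shows that the noise terms are negligible in the remaining directions. There the noiseless criterion is simply discarded, because it is nonnegative. The rest of the proof is deterministic.

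Treating residual sums of squares as quadratic forms is standard in the selection of linear smoothers (Li 1987, Kneip 1994, Arlot and Bach 2009). The maximal inequality is the symmetrization form of Nemirovski's inequality (see Dümbgen, van de Geer, Veraar and Wellner 2010). Decoupling by a random subset is also classical (see Vershynin 2018, Section 6.1). From KL we keep three elementary devices: centering $\epsilon_i^2$ when comparing weights, a cone argument that bounds the density of $\alpha'X$ from below, and the inequality $\|\alpha+\theta\|\ge\theta_1$.

Section 2 states the results. Section 3 explains the condition on fixed designs and is not needed for the proofs, which are in Section 4.

## 2 Variance Estimators

Let $D=\{\alpha\in\mathbb R^p:\|\alpha\|=1,\ \alpha_1>0\}$ and let $S$ be the domain of the covariate. Write

$$\alpha'S=[c_\alpha-w_\alpha,\,c_\alpha+w_\alpha],\qquad \tau_\alpha(x)=\frac{\alpha'x-c_\alpha}{w_\alpha},$$

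so that $\tau_\alpha$ maps $S$ onto $[-1,1]$. Fix $q\in(0,1)$. For kernels $K,L$ and a bandwidth $h$, put $K_h(t)=K(t/h)$, $L_{q,\alpha}(x)=L(\tau_\alpha(x)/q)$ and

$$K_{ij}(\alpha)=K_h(\alpha'X_j-\alpha'X_i),\qquad K_i(\alpha)=\sum_jK_{ij}(\alpha),\qquad \tilde K_i(\alpha)=\sum_{j\ne i}K_{ij}(\alpha).$$

### 2.1 MSE-type Estimator

With the convention $0/0=0$, define

$$\hat g_\alpha(t)=\frac{\sum_jY_jK_h(\alpha'X_j-t)}{\sum_jK_h(\alpha'X_j-t)},\qquad 
\hat d(\alpha)=\frac{\sum_i\big(Y_i-\hat g_\alpha(\alpha'X_i)\big)^2L_{q,\alpha}(X_i)}{\sum_iL_{q,\alpha}(X_i)}. \tag{2.1}$$

The estimator is $\inf_D\hat d$, which equals $\hat d(\hat\theta)$ for any minimizer $\hat\theta$. We make the following assumptions.

**(A1)** $\theta\in D$, the derivative $g^{(1)}$ is Lipschitz on $\theta'S$, and $m$ is not constant on $\{x\in S:|\tau_\theta(x)|<q\}$.

**(A2)** $S$ is compact and convex, lies in the unit ball, and contains a ball $B_0$ with center $x_0$ and radius $w_0>0$. The function $f$ is a probability density on $S$ that is Lipschitz and bounded away from zero there. In a random design, the pairs $(X_i,\epsilon_i)$ are i.i.d. and $X_i$ has density $f$. In a fixed design, $X_i\in S$ and

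$$\Delta_n:=\sup_Q\Big|\frac1n\#\{i:X_i\in Q\}-\int_Qf\Big|=O(n^{-\gamma})$$

for some $\gamma>\max(a,\frac14)$, with $a$ as in (A5). Here $Q$ runs over rectangular boxes of all orientations.

**(A3)** Given the design, the errors are independent with mean zero. For some $v>4$, the moments $E|\epsilon_i|^v$ are uniformly bounded.

**(A4)** $K$ and $L$ are nonnegative and Lipschitz, and vanish outside $(-1,1)$. $K$ is symmetric and scaled so that $\int K=1$, and $L>0$ on $(-1,1)$.

**(A5)** $h$ is proportional to $n^{-a}$ with $\frac18<a<\frac12$.

The errors are *homogeneous* if their conditional variances equal a constant $\sigma^2$. The weight is *free of $\alpha$* if $L_{q,\alpha}$ in (2.1) is one bounded function $L_0\ge0$ for all $\alpha$, where $L_0$ vanishes outside every slab $\{|\tau_\alpha|\le q\}$ and $n^{-1}\sum_iL_0(X_i)$ has a positive limit. This allows indicator weights as in KL's Remark 2.1.

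**Theorem 2.1.** *Assume (A1)–(A5). If the errors are homogeneous, or if the weight is free of $\alpha$, then for either design*

$$\inf_{\alpha\in D}\hat d(\alpha)=\frac{\sum_i\epsilon_i^2L_{q,\theta}(X_i)}{\sum_iL_{q,\theta}(X_i)}+o_p(n^{-1/2}).$$

*Proof.* Combine Lemmas 4.2 and 4.5. □

**Corollary 2.2.** *Under the conditions of Theorem 2.1 with a random design, let $\sigma_1^2=E[\epsilon^2L_{q,\theta}(X)]/EL_{q,\theta}(X)$. Then*

$$\sqrt n\Big(\inf_D\hat d-\sigma_1^2\Big)\xrightarrow{\mathcal D}N\Big(0,\ \frac{E[(\epsilon^2-\sigma_1^2)^2L_{q,\theta}^2(X)]}{[EL_{q,\theta}(X)]^2}\Big).$$

*Proof.* Apply the central limit theorem to $\sum_i(\epsilon_i^2-\sigma_1^2)L_{q,\theta}(X_i)$ and the law of large numbers to the denominator. □

### 2.2 U-Statistic Type Estimator

The second estimator is the infimum over $D$ of

$$b(\alpha)=\frac{\sum_{i\ne j}(Y_i-Y_j)^2K_{ij}(\alpha)}{2\sum_{i\ne j}K_{ij}(\alpha)}.$$

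**Theorem 2.3.** *Assume (A1)–(A5) with $a>\frac14$, and let the errors be homogeneous. Then for either design*

$$\inf_{\alpha\in D}b(\alpha)=\frac{\sum_i\epsilon_i^2\tilde K_i(\theta)}{\sum_i\tilde K_i(\theta)}+o_p(n^{-1/2}).$$

*Proof.* Combine Lemmas 4.2 and 4.6. □

Let $f_\alpha(t)$ be the integral of $f$ over the section $\{x\in S:\alpha'x=t\}$. This is the density of $\alpha'X$ when $X$ has density $f$.

**Corollary 2.4.** *Under the conditions of Theorem 2.3 with a random design,*

$$\sqrt n\Big(\inf_Db-\sigma^2\Big)\xrightarrow{\mathcal D}N\Big(0,\ \frac{E[(\epsilon^2-\sigma^2)^2f_\theta^2(\theta'X)]}{[Ef_\theta(\theta'X)]^2}\Big).$$

*Proof.* By (4.6) and Lemma 4.1(i) with $\xi_i=\epsilon_i^2-\sigma^2$, we may replace $\tilde K_i(\theta)$ by $f_\theta(\theta'X_i)$ in Theorem 2.3. Then argue as for Corollary 2.2. □

**Remark 2.5.** KL require $\frac18<a\le\frac15$ in Theorem 2.1 and $\frac14<a<\frac13$ in Theorem 2.3. They require at least eight moments, and more as $p$ grows. Their conditions on $m,S,f,K,L$ imply ours. For fixed designs, $\Delta_n=O(n^{-1/3})$ covers all of their bandwidths.

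## 3 A Fixed-Design Example

KL ask that a fixed design have "low discrepancy", citing Niederreiter (1992), without specifying the test sets or the rate. Their proofs replace kernel sums in arbitrary directions by integrals, and (A2) is a precise condition that permits this.

One could instead read their condition as $D_n=O(n^{-1}\log^Cn)$, where $D_n$ is the discrepancy on axis-parallel boxes in a cube. For $p\le3$ and KL's bandwidths this implies (A2), because the discrepancy on convex sets is $O(D_n^{1/p})$ (Niederreiter 1992, Chapter 2). For general $p$, Theorem 2.1 is false under that reading. The cause is the known concentration of lattice points on few hyperplanes (see Pillichshammer and Sonnleitner 2019).

**Example 3.1.** Let $p=14$ and $S=[0,1]^p$; rescaling $S$ into the unit ball changes only constants. Let $n=N^{11}$ with $N\to\infty$ an integer, and put $\mathbf 1=(1,\dots,1)'$ and $\nu=(1,2,\dots,p)'$. Draw $z_3,\dots,z_p$ independently and uniformly from $[0,1]$, and determine $z_1,z_2$ by $\mathbf 1'z=1/N$ and $\nu'z=1/N^2$. Put $X_j=jz \bmod 1$.

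The Erdős–Turán–Koksma inequality (Kuipers and Niederreiter 1974, Chapter 2) states that

$$D_n\le\frac Cn+C\sum_{k\in\mathbb Z^p,\ 0<\|k\|_\infty\le n}\frac{|e_k|}{\prod_{r}\max(1,|k_r|)},\qquad e_k=\frac1n\sum_{j=1}^ne^{2\pi\mathrm i\,k'X_j}.$$

If $k\notin\mathbb Z\mathbf 1+\mathbb Z\nu$, then $k'z$ is uniform modulo 1, so $E|e_k|=O(n^{-1}\log n)$. These $k$ contribute $O(n^{-1}\log^{p+1}n)$ in expectation.

If $k=s\mathbf 1+t\nu\neq0$ with integers $s,t$, then $e_k=0$ unless $N^2$ divides $sN+t$, which forces $\|k\|_\infty\ge N/2$. There are $O(J)$ such vectors with $\|k\|_\infty=J$. The coordinates of each form an arithmetic progression, so all but one have modulus at least $J/(4p)$. These $k$ contribute $O(\sum_{J\ge N/2}J^{2-p})=O(1/n)$. We can therefore fix $z$ with $D_n=O(n^{-1}\log^{p+1}n)$.

Now take $m(x)=\cos(2\pi\mathbf 1'x)$, standard normal errors, $h=n^{-1/5}$, $K(0)>0$ and $\alpha=\nu/\|\nu\|$. We have $\nu'X_j\equiv j/N^2 \pmod 1$ and $h=o(N^{-2})$. Hence, for large $N$, $K_{ij}(\alpha)\ne0$ only if $\alpha'X_i=\alpha'X_j$. On each group of equal $\alpha'X_j$, both the weight and $m(X_j)=\cos(2\pi j/N)$ are constant. The residuals are thus the errors centered within groups, and

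$$\inf_D\hat d\le\hat d(\alpha)\le V_\alpha:=\frac{\sum_i\epsilon_i^2L_{q,\alpha}(X_i)}{\sum_iL_{q,\alpha}(X_i)}.$$

Since $L_{q,\alpha}$ and $L_{q,\theta}$ are not proportional, $\sqrt n(V_\alpha-V_\theta)$ has a nondegenerate centered normal limit. So $\inf_D\hat d-V_\theta$ is not $o_p(n^{-1/2})$.

## 4 Proofs

Section 4.1 contains all the arguments that involve the errors. Section 4.2 gives two deterministic lemmas, and Sections 4.3 and 4.4 treat the two estimators.

Throughout, $n$ is large. The letters $c,C$ denote positive nonrandom constants that may change from line to line and do not depend on $n$, the directions or the indices. We write $\mathbf m=(m(X_1),\dots,m(X_n))'$.

Choose $\gamma\in(\max(a,\frac14),\frac12)$ such that, with probability tending to one,

$$\Delta_n\le\eta:=n^{-\gamma}. \tag{4.1}$$

For a fixed design, decrease the $\gamma$ of (A2). For a random design any such $\gamma$ works: boxes are intersections of $2p$ half-spaces, so the inequality of Vapnik and Chervonenkis (1971) gives $\Delta_n=O_p(\sqrt{\log n/n})$.

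We condition on (4.1), and also on $\sum_iL_0(X_i)\ge cn$ if the weight is free of $\alpha$. These events depend only on the design and have probability tending to one. Conditioning on them therefore affects neither (A3), nor homogeneity, nor any $o_p$ statement.

### 4.1 Two General Results

**Lemma 4.1.** *Given the design, let $\xi_1,\dots,\xi_n$ be independent and centered, and suppose $E|\xi_i|^s\le C$ for some $s>2$. Let the vectors $u(\alpha)$ and matrices $R(\alpha)$ depend only on the design, with $\alpha$ in a set of at most $n^C$ elements. Let $\delta>0$ be nonrandom.*

(i) *If $|u_i(\alpha)|\le C/n$ and $\|u(\alpha)\|_1\le\delta$ for all $i,\alpha$, then $E\max_\alpha|u(\alpha)'\xi|\le C\delta^{1/2-1/s}\sqrt{\log n/n}$.*

(ii) *If $|R_{ij}(\alpha)|\le\delta$ for all $i,j,\alpha$, then $E\max_\alpha|\xi'R(\alpha)\xi|\le C\delta\,n\log n$.*

*Proof.* For independent centered $\xi_i$ and constants $u_{ki}$, $k\le N$, we have

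$$E\max_k\Big|\sum_iu_{ki}\xi_i\Big|\le2\sqrt{2\log(2N)}\;E\max_k\Big(\sum_iu_{ki}^2\xi_i^2\Big)^{1/2}. \tag{4.2}$$

Indeed, inserting independent random signs costs a factor 2. Given $\xi$, the $N$ signed sums are sub-Gaussian with variance factors $\sum_iu_{ki}^2\xi_i^2$, and the usual bound for their maximum gives (4.2). We use (4.2) conditionally on the design.

(i) Put $1/r=1/2-1/s$. By Hölder's inequality,

$$\Big(\sum_iu_i^2\xi_i^2\Big)^{1/2}\le\|u\|_r\|\xi\|_s\le(C/n)^{1-1/r}\delta^{1/r}\|\xi\|_s.$$

Now use (4.2) and $E\|\xi\|_s\le Cn^{1/s}$.

(ii) The diagonal terms contribute at most $\delta E\|\xi\|^2\le C\delta n$. The off-diagonal sum is four times the average, over all $I\subset\{1,\dots,n\}$, of

$$\sum_{i\in I}\xi_iW_i(\alpha),\qquad W_i(\alpha)=\sum_{j\notin I}R_{ij}(\alpha)\xi_j.$$

Fix $I$ and the design. Then the $W_i(\alpha)$ are independent of $(\xi_i)_{i\in I}$, so two applications of (4.2) give

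$$E\max_\alpha\Big|\sum_{i\in I}\xi_iW_i(\alpha)\Big|\le C\sqrt{\log n}\;E\|\xi\|\;E\max_{\alpha,i}|W_i(\alpha)|\le C\delta\log n\;E\|\xi\|^2.$$

Average over $I$ and the design. □

**Lemma 4.2.** *Assume (A3) and (A5), and let $m$ be bounded. For $\alpha\in D$, let*

$$A(\alpha)=\operatorname{diag}\big(l_1(\alpha),\dots,l_n(\alpha)\big)+R(\alpha)$$

*be a symmetric nonnegative definite matrix that depends only on the design, with $\sum_il_i(\alpha)=1$. Put $M(\alpha)=\mathbf m'A(\alpha)\mathbf m$. Suppose that*

(a) *$0\le l_i(\alpha)\le C/n$, $|R_{ij}(\alpha)|\le C/(n^2h)$, and each row of $R(\alpha)$ has at most $Cnh$ nonzero entries;*

(b) *$|A_{ij}(\alpha)-A_{ij}(\beta)|\le n^C\|\alpha-\beta\|$ whenever $\|\alpha-\beta\|\le1/n$;*

(c) *$M(\theta)=o(n^{-1/2})$;*

(d) *either $l(\alpha)$ does not depend on $\alpha$, or the errors are homogeneous and $\|l(\alpha)-l(\theta)\|_1\le n^{-c}$ whenever $M(\alpha)\le n^{-1/4}$.*

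*Then $\inf_DY'A(\alpha)Y=\sum_il_i(\theta)\epsilon_i^2+o_p(n^{-1/2})$.*

*Proof.* By (b) and $\|Y\|_1=O_p(n)$, we may replace $D$ by a net $\mathcal A\subset D$ that contains $\theta$ and has mesh $n^{-k}$, with $k$ a large constant. Such a net needs at most $n^C$ points. Write

$$Y'A(\alpha)Y-\sum_il_i(\theta)\epsilon_i^2=M(\alpha)+Z(\alpha),$$

where

$$Z(\alpha)=2\big(A(\alpha)\mathbf m\big)'\epsilon+\sum_i\big(l_i(\alpha)-l_i(\theta)\big)\epsilon_i^2+\epsilon'R(\alpha)\epsilon.$$

By Lemma 4.1(ii), the last term is $O_p(\log n/(nh))=o_p(n^{-1/2})$ uniformly on $\mathcal A$.

The middle term either vanishes or is unchanged when $\epsilon_i^2$ is replaced by the centered variable $\epsilon_i^2-\sigma^2$. By (a), $\sum_j|A_{ij}|\le C/n$, so the entries of $A\mathbf m$ are $O(1/n)$. Thus Lemma 4.1(i) applies to the first two terms, with $s=v/2$ and $\delta=C$. This gives

$$\max_{\mathcal A}|Z|=O_p\big(\sqrt{\log n/n}\big).$$

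Hence, with probability tending to one, $M+Z>0$ outside $\mathcal A_0=\{\alpha\in\mathcal A:M(\alpha)\le n^{-1/4}\}$.

Let $\alpha\in\mathcal A_0$ and let $\zeta$ be the vector of signs of $A\mathbf m$. By the Cauchy–Schwarz inequality,

$$\|A\mathbf m\|_1=\zeta'A\mathbf m\le(\zeta'A\zeta)^{1/2}M(\alpha)^{1/2}\le Cn^{-1/8}.$$

By this and (d), Lemma 4.1(i) applies on $\mathcal A_0$ with $\delta=n^{-c}$. So $\max_{\mathcal A_0}|Z|=o_p(n^{-1/2})$.

Finally, $M\ge0$, and $\theta\in\mathcal A_0$ by (c). With probability tending to one, therefore,

$$-\max_{\mathcal A_0}|Z|\le\min_{\mathcal A}(M+Z)\le M(\theta)+\max_{\mathcal A_0}|Z|.$$

Both bounds are $o_p(n^{-1/2})$. □

### 4.2 Technical Results

We repeatedly use the following consequence of convexity. If $y\in S$, $0\le\lambda\le1$, and $S$ contains the ball of radius $r$ about $x$, then $S$ contains the ball of radius $\lambda r$ about $(1-\lambda)y+\lambda x$.

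Also, since $f_\alpha\le C$ and $\eta=o(h)$, (4.1) shows that

$$\text{a slab of width }\rho\ge h\text{ contains at most }Cn\rho\text{ design points.} \tag{4.3}$$

**Lemma 4.3.** *Let $\alpha,\beta\in D$, $s\in\mathbb R$, $\rho>0$ and $|t-c_\alpha|\le w_\alpha-\rho$. Put $\delta=\|\alpha-\beta\|+|s-t|$. Then*

(i) *$f_\alpha(t)\ge c\rho^{p-1}$ and $|f_\beta(s)-f_\alpha(t)|\le C\delta/\rho$;*

(ii) *for any fixed Lipschitz function $\varphi$ that vanishes outside $(-1,1)$,*

$$\Big|\frac1{nh}\sum_j\varphi\Big(\frac{\beta'X_j-s}h\Big)-f_\alpha(t)\int\varphi\Big|\le C\Big(\frac{\delta+h}\rho+\frac\eta h\Big).$$

*Proof.* (i) Let $H=\{y:\alpha'y=t\}$, $H^*=\{y:\beta'y=s\}$ and $r=w_0\rho/4$. The hyperplane $H$ contains a point $x=(1-\mu)z+\mu x_0$, where $z$ maximizes or minimizes $\alpha'z$ on $S$ and $\rho/2\le\mu\le1$. So $S$ contains the ball of radius $2r$ about $x$. This gives the lower bound.

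For the second bound we may assume $\delta\le r$. Take a rotation $O$ with $O\alpha=\beta$ and $\|O-I\|=\|\alpha-\beta\|$. The isometry $\Phi(y)=Oy+(s-t)\beta$ maps $H$ onto $H^*$ and moves points of $S$ by at most $\delta$. With $\lambda=\delta/r$, the map $y\mapsto\Phi((1-\lambda)y+\lambda x)$ therefore sends $S\cap H$ into $S\cap H^*$. It moves points by at most $3\lambda$ and multiplies area by $(1-\lambda)^{p-1}$. Since $f$ is Lipschitz on $S$,

$$f_\beta(s)\ge(1-\lambda)^{p-1}\big(f_\alpha(t)-C\lambda\big)\ge f_\alpha(t)-C\delta/\rho.$$

The set $S$ also contains the ball of radius $r$ about $\Phi(x)\in H^*$, so the same argument applies with $H$ and $H^*$ interchanged.

(ii) By (4.1), the empirical distribution function of the $\beta'X_j$ is within $\eta$ of the distribution function of $f_\beta$. Integration by parts shows that the normalized sum is $\int\varphi(u)f_\beta(s+hu)\,du+O(\eta/h)$. Now apply (i). □

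Take $\rho=(1-q)w_0$ in this lemma. Part (i) and (4.1) give the first of the following bounds, and parts (i) and (ii) give the second:

$$\#\{i:|\tau_\alpha(X_i)|\le q/2\}\ge cn;\qquad \sum_jK_h(\alpha'X_j-t)\ge cnh\quad\text{if }|t-c_\alpha|\le qw_\alpha. \tag{4.4}$$

Let $\psi_\alpha$ be the smoother $\hat g_\alpha$ computed from $\mathbf m$ in place of $Y$. Let $r_\alpha(x)=m(x)-\psi_\alpha(\alpha'x)$ be the noiseless residual. The next lemma says that this residual is small only for $\alpha$ near $\theta$. It is not needed when the weight is free of $\alpha$.

**Lemma 4.4.** *For all $\alpha\in D$,*

$$\|\alpha-\theta\|\le C\Big(\frac1n\sum_ir_\alpha^2(X_i)L_{q,\alpha}(X_i)\Big)^{1/2}+\frac{C\eta}h. \tag{4.5}$$

*Proof.* We first find a ball $U\subset S$, with radius independent of $\alpha$, on which $L_{q,\alpha}(x)\ge c$ and $|g^{(1)}(\theta'x)|\ge c$. By (A1), fix $t\in(-q,q)$ with $g^{(1)}(c_\theta+tw_\theta)\ne0$.

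Choose $y\in S$ with $\tau_\alpha(y)=-1$. Choose $z\in S$ with $\tau_\theta(z)=\pm1$ so that $t$ lies between $\tau_\theta(y)$ and $\tau_\theta(z)$. The point $\lambda y+(1-\lambda)z$ at which $\tau_\theta=t$ has $\lambda\ge(1-|t|)/2$. At this point, $\tau_\alpha\le1-2\lambda\le|t|$. Symmetrically, the section $S\cap\{\tau_\theta=t\}$ has a point with $\tau_\alpha\ge-|t|$. Being convex, it has a point $x^*$ with $|\tau_\alpha(x^*)|\le|t|<q$. The ball $U=(1-\mu)x^*+\mu B_0$ then works for a small constant $\mu>0$.

We may assume $\alpha\ne\theta$. Write $\theta=\alpha\cos\omega+e\sin\omega$, where $e\perp\alpha$ is a unit vector and $0<\omega<\pi$. Inscribe in $U$ a cube that has $\alpha$ and $e$ among its edge directions. Cut it perpendicular to $\alpha$ into equal slices of thickness between $C_0\eta$ and $2C_0\eta$. Cut each slice perpendicular to $e$ into three equal boxes. If $C_0$ is a large constant, each box has $f$-mass at least $2\eta$, so it contains at least $n\eta$ design points.

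On $|u-c_\alpha|\le qw_\alpha$, the numerator and denominator of $\psi_\alpha(u)$ are $O(nh)$ and have Lipschitz constants $O(n)$, by (4.3). By (4.4), $\psi_\alpha$ has Lipschitz constant $O(1/h)$ there. So if $x$ and $y$ lie in opposite end boxes of one slice, then

$$|r_\alpha(x)-r_\alpha(y)|\ge c|\theta'(x-y)|-\frac Ch|\alpha'(x-y)|\ge c\sin\omega-\frac{C\eta}h=:G.$$

It follows that $|r_\alpha|\ge G/2$ throughout at least one of these two boxes. There are at least $c/\eta$ slices, so at least $cn$ design points in $U$ satisfy $|r_\alpha|\ge G/2$. Hence $\sin\omega$ is bounded by the right side of (4.5). Finally,

$$2\sin\omega=\|\alpha-\theta\|\,\|\alpha+\theta\|\ge\theta_1\|\alpha-\theta\|.\qquad\square$$

### 4.3 Decomposition of $\hat d(\alpha)$

Put $l_i=L_{q,\alpha}(X_i)/\sum_jL_{q,\alpha}(X_j)$ and $\kappa_{ij}=K_{ij}/K_i$, suppressing the argument $\alpha$. Then $\hat d(\alpha)=Y'AY$, where

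$$A=(I-\kappa)'\operatorname{diag}(l)(I-\kappa),\qquad R_{ij}=-l_i\kappa_{ij}-l_j\kappa_{ji}+\sum_kl_k\kappa_{ki}\kappa_{kj},$$

and $M(\alpha)=\sum_il_i\,r_\alpha^2(X_i)$.

**Lemma 4.5.** *Under the conditions of Theorem 2.1, these matrices satisfy (a)–(d) of Lemma 4.2.*

*Proof.* (a) By (4.4), $\sum_jL_{q,\alpha}(X_j)\ge cn$, so $l_i\le C/n$. Also by (4.4), $\kappa_{ij}\le C/(nh)$ whenever $l_i>0$. By (4.3), the sum over $k$ has at most $Cnh$ nonzero terms. Hence $|R_{ij}|\le C/(n^2h)$. Moreover $R_{ij}=0$ unless $|\alpha'(X_i-X_j)|\le2h$, so (4.3) also bounds the number of nonzero entries in a row.

(b) The functions $c_\alpha$ and $w_\alpha\ge w_0$ are Lipschitz in $\alpha$. Hence $l_i$ has Lipschitz constant $C/n$, while $K_{ij}$ has Lipschitz constant $C/h$. Let $\|\alpha-\beta\|\le1/n$, and suppose $l_i(\alpha)$ or $l_i(\beta)$ is positive. Then $K_i(\alpha)$ and $K_i(\beta)$ are both at least $cnh$, because they differ by at most $C/h=o(nh)$. The product and quotient rules now give (b).

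(c) Let $l_i(\theta)>0$, $t=\theta'X_i$ and $\varphi(u)=uK(u)$, so that $\int\varphi=0$. Taylor's formula, Lemma 4.3(ii) and (4.4) give

$$r_\theta(X_i)=-\frac{h\,g^{(1)}(t)}{K_i(\theta)}\sum_j\varphi\Big(\frac{\theta'X_j-t}h\Big)+O(h^2)=O(h^2+\eta).$$

Thus $M(\theta)=O(h^4+\eta^2)=o(n^{-1/2})$, since $a>\frac18$ and $\gamma>\frac14$.

(d) There is nothing to prove if the weight is free of $\alpha$. Otherwise, if $M(\alpha)\le n^{-1/4}$, Lemma 4.4 gives

$$\|l(\alpha)-l(\theta)\|_1\le C\|\alpha-\theta\|\le C(n^{-1/8}+\eta/h)\le n^{-c}.\qquad\square$$

### 4.4 Decomposition of $b(\alpha)$

Let $K_\alpha=\sum_i\tilde K_i(\alpha)$. Then $b(\alpha)=Y'AY\ge0$ with $A=\operatorname{diag}(l)+R$, where

$$l_i=\tilde K_i/K_\alpha,\qquad R_{ii}=0,\qquad R_{ij}=-K_{ij}/K_\alpha\quad(i\ne j).$$

**Lemma 4.6.** *Under the conditions of Theorem 2.3, these matrices satisfy (a)–(d) of Lemma 4.2.*

*Proof.* By (4.3) and (4.4), $\tilde K_i\le Cnh$ and $cn^2h\le K_\alpha\le Cn^2h$. Together with (4.3) and the Lipschitz property of $K$, this gives (a) and (b). If $K_{ij}(\theta)\ne0$, then $|m(X_i)-m(X_j)|\le Ch$. So $M(\theta)\le Ch^2=o(n^{-1/2})$, which is (c).

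For (d), Jensen's inequality and (4.4) give

$$M(\alpha)=\frac1{2K_\alpha}\sum_{i,j}K_{ij}\big(m(X_i)-m(X_j)\big)^2\ge\frac1{2K_\alpha}\sum_iK_i\,r_\alpha^2(X_i)\ge\frac cn\sum_ir_\alpha^2(X_i)L_{q,\alpha}(X_i).$$

Let $M(\alpha)\le n^{-1/4}$ and put $\rho=(n^{-1/8}+\eta/h)^{1/2}$. Lemma 4.4 gives $\|\alpha-\theta\|\le C\rho^2$. Also $h\le\rho^2$ and $1/(nh)\le\rho^2$.

By (4.3), all but $Cn\rho$ indices $i$ satisfy $|\theta'X_i-c_\theta|\le w_\theta-\rho$. For these indices, Lemma 4.3(ii) gives

$$\big|\tilde K_i(\alpha)/(nh)-f_\theta(\theta'X_i)\big|\le C\rho.$$

For the other indices the difference is bounded. The sum of all the differences is therefore at most $Cn\rho$. Since $K_\alpha/(nh)\ge cn$, normalizing yields

$$\sum_i\Big|l_i(\alpha)-\frac{f_\theta(\theta'X_i)}{\sum_jf_\theta(\theta'X_j)}\Big|\le C\rho. \tag{4.6}$$

By (c), this holds in particular at $\alpha=\theta$. The triangle inequality gives (d). □

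## References

[1] Arlot, S., and Bach, F. (2009), "Data-Driven Calibration of Linear Estimators with Minimal Penalties," arXiv:0909.1884.

[2] Dümbgen, L., van de Geer, S., Veraar, M., and Wellner, J.A. (2010), "Nemirovski's Inequalities Revisited," *American Mathematical Monthly*, 117, 138–160.

[3] Härdle, W., Hall, P., and Ichimura, H. (1993), "Optimal Smoothing in Single-Index Models," *The Annals of Statistics*, 21, 157–178.

[4] Ichimura, H. (1993), "Semiparametric Least Squares (SLS) and Weighted SLS Estimation of Single-Index Models," *Journal of Econometrics*, 58, 71–120.

[5] Kneip, A. (1994), "Ordered Linear Smoothers," *The Annals of Statistics*, 22, 835–866.

[6] Kuipers, L., and Niederreiter, H. (1974), *Uniform Distribution of Sequences*, New York: Wiley.

[7] Kulasekera, K.B., and Lin, W. (2006), "On Variance Estimation for the Single-Index Models," manuscript, Clemson University, June 9.

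[8] Li, K.C. (1987), "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *The Annals of Statistics*, 15, 958–975.

[9] Müller, U.U., Schick, A., and Wefelmeyer, W. (2003), "Estimating the Error Variance in Nonparametric Regression by a Covariate-Matched U-Statistic," *Statistics*, 37, 179–188.

[10] Niederreiter, H. (1992), *Random Number Generation and Quasi-Monte Carlo Methods*, Philadelphia: SIAM.

[11] Pillichshammer, F., and Sonnleitner, M. (2019), "A Note on Isotropic Discrepancy and Spectral Test of Lattice Point Sets," arXiv:1907.06435.

[12] Vapnik, V.N., and Chervonenkis, A.Ya. (1971), "On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities," *Theory of Probability and Its Applications*, 16, 264–280.

[13] Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

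[14] Wang, J.L., Xue, L., Zhu, L., and Chong, Y.S. (2010), "Estimation for a Partial-Linear Single-Index Model," *The Annals of Statistics*, 38, 246–274.

[15] Xia, Y., Tong, H., and Li, W.K. (1999), "On Extended Partially Linear Single-Index Models," *Biometrika*, 86, 831–842.
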